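# Practical Safety of Compact Controlled Invariant Sets for Generic Sampled-Data Systems with Two or More Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety guarantees for sampled-data systems usually start from a given Control Barrier Function (CBF). We ask whether a compact set that can be kept invariant in continuous time with bounded inputs can be kept nearly invariant, for all time, by a fast zero-order hold. For an open and dense set of smooth control-affine plants with at least two inputs, we prove that every such set is practically safe once the input bounds are enlarged by an arbitrarily small amount. No regularity, relative degree, or attractivity is assumed of the set. We construct a Lipschitz sampled-data CBF whose filter, built on any Runge–Kutta model, is recursively feasible and keeps the state within $O(h)$ of the set, where $h$ is the sample period. With one input and at least two states, the conclusion fails on an open set of plants. The positive result follows from a Hautus-type test involving Lie brackets. When the input matrix has full column rank, this test is necessary and sufficient for tracking every motion in a compact region with error linear in the sample period and the disturbance.

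## I. Introduction

Safe sets are commonly computed for a continuous time model and then enforced by a controller that holds its input between samples. Over a fixed horizon, a fast hold changes little. Safety concerns an unbounded horizon, over which the small errors made in each period can accumulate or be amplified. This leaves a basic question: does safety in continuous time survive fast sampling?

Results based on CBFs [2] give a positive answer when a suitable certificate is supplied. They add margins to a continuous time barrier condition [3], use input-to-state safety [4], or constrain the next sample [5]. Taylor, Dorobantu, Cosner, Yue, and Ames [1], building on [6], introduced *practical safety* and showed that it follows from a Sampled-Data CBF (SD-CBF) for a consistent approximate model. They do not determine which sets have such a certificate. Converse theorems produce certificates or sampled feedbacks from asymptotic controllability [7], [8] or from robust safety [9]. These hypotheses already include the ability to absorb errors, which invariance alone does not provide.

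A separate literature studies when finite time reachability survives sampling [10], [11], where singular trajectories are the source of difficulty. A singular trajectory that violates the Goh condition is still locally controllable [12, Ch. 20], and excluding Goh trajectories gives Lipschitz estimates in sub-Riemannian geometry [13]. Chitour, Jean, and Trélat [14] showed that generic plants with at least two inputs have no nonconstant Goh trajectories. To our knowledge, these ideas have not been used to obtain infinite horizon guarantees for sampled-data safety.

We show that, for generic plants with at least two inputs, invariance and an arbitrarily small input margin are enough. Section II gives the setting. Section III introduces a test on Goh covectors. We prove that it gives uniform exponential tracking, even where the linearization is not stabilizable, and that generic plants with at least two inputs pass it on every compact region.

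Our main result, in Section IV, uses the test to construct an SD-CBF for every compact controlled invariant set. Section V shows in what sense the test is necessary and gives an open set of single-input plants for which sampling destroys safety. Section VI gives a controller with a single affine barrier constraint. We prove the main theorem where it is stated and collect the proofs of the other theorems in the appendix.

## II. Sampled-Data Control

Consider the plant
$$\dot x=f(x)+g(x)u+\omega,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
where $f$ and the columns $g_1,\dots,g_m$ of $g$ are $C^2$. The measurable disturbance $\omega$ is zero unless stated otherwise. We write $g_0=f$, $u_0=1$, and $[X,Y]=DY\,X-DX\,Y$. Norms are Euclidean, $\overline B_R$ is the closed ball of radius $R$, $\oplus$ is the Minkowski sum, and $d_{\mathcal C}$ is the distance to $\mathcal C$. Throughout, $U\subset\mathbb R^m$ is nonempty, compact and convex, and $U_\delta=U\oplus\overline B_\delta$.

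**Definition 1** (*Controlled Invariance*). A *motion in* $K\subset\mathbb R^n$ is a solution $\bar x:[0,\infty)\to K$ of (1), together with its measurable input $\bar u:[0,\infty)\to U$. A nonempty set $\mathcal C$ is *controlled invariant* if a motion in $\mathcal C$ starts at each of its points.

We use the following standard compactness property of control-affine systems. A locally uniformly bounded sequence of solutions, with inputs in a compact convex set, has a subsequence converging locally uniformly to a solution with input in that set. The inputs converge weak-$*$.

The *exact map* $F_h^e(x,u)$ is the state reached from $x$ by holding $u$ for time $h$.

**Definition 2** (*Model Error*). A map $F_h$ has *error* $\rho$ on a set of state-input pairs if $|F_h-F_h^e|\le h\rho$ on that set.

One-step consistency [1], [6] corresponds to $\rho\to0$ as $h\to0$. On compact sets, the exact map and the Runge–Kutta maps of [1] differ by $O(h^2)$ from the Euler map
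$$E_h(x,u)=x+h(f(x)+g(x)u).$$
Runge–Kutta models therefore have error $O(h)$.

**Definition 3** (*Practical Safety*, after [1]). A set $\mathcal C$ is *practically safe* if there are feedbacks $k_h$ with the following property. For each $R>0$ and all sufficiently small $h$, some set $\mathcal C_h$ with $\mathcal C\subseteq\mathcal C_h\subseteq\mathcal C\oplus\overline B_R$ is mapped into itself by $x\mapsto F_h^e(x,k_h(x))$.

*Remark 1.* Our controllers take values in $U_\delta$ for an arbitrary $\delta>0$. Some margin is unavoidable. Consider $\dot x=x+Jx+u$ in the plane, with $J$ a quarter turn and $|u|\le1$. The input $u=-x$ keeps the unit circle invariant. Since $\frac{d}{dt}|x|\ge|x|-1$ and no held input keeps the state on the circle, every sampled solution starting there diverges.

## III. Goh Covectors

Let $G(x)$ be the matrix whose columns are the $g_i(x)$ for $1\le i\le m$ and the $[g_i,g_j](x)$ for $1\le i<j\le m$. Along a solution $(\bar x,\bar u)$, set
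$$A(t)=\sum_{i=0}^m\bar u_i(t)Dg_i(\bar x(t)).$$

**Definition 4** (*Goh Covector*). A *Goh covector* along $(\bar x,\bar u)$ is a nonzero solution of
$$\dot p=-A(t)^\top p,\qquad G(\bar x(t))^\top p(t)=0\quad\text{for all }t. \tag{2}$$
For compact $K$, the pair $(K,U)$ satisfies *condition* (G) if no motion in $K$ has a Goh covector that is bounded on $[0,\infty)$.

*Remark 2.* For a linear plant with at least one motion in $K$, condition (G) is the Hautus test for stabilizability. It holds whenever $G$ has rank $n$ on $K$, as for the unicycle. It also holds for the block integrator plants of [1] when the actuated block of $g$ has full row rank. In that case $g^\top p=0$ forces the last block of $p$ to vanish, and the adjoint equation then forces each earlier block to vanish.

Condition (G) implies that small errors can be removed with an excursion proportional to their size:

**Theorem 1.** *Suppose $(K,U)$ satisfies* (G) *and let $\delta>0$. There are $r\in(0,1]$, $\Lambda\ge1$ and $\beta>0$ with the following property. For every motion $\bar x$ in $K$ and every $x_0$ with $|x_0-\bar x(0)|\le r$, some measurable input in $U_\delta$ gives a solution from $x_0$ with*
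$$|x(t)-\bar x(t)|\le\Lambda e^{-\beta t}|x_0-\bar x(0)|\qquad\text{for all }t\ge0. \tag{3}$$

Let $\mathcal P_{n,m}$ be the space of smooth plants $(f,g)$ with the Whitney $C^\infty$ topology.

**Theorem 2.** *Let $m\ge2$. There is an open dense set $\mathcal G\subset\mathcal P_{n,m}$ of plants for which no solution with bounded measurable input has a Goh covector on any interval of positive length. These plants satisfy* (G) *for every $(K,U)$. Moreover, for any smooth plant, Lebesgue almost every perturbation by polynomial vector fields of degree at most $2n$ lies in $\mathcal G$.*

The generic absence of nonconstant Goh trajectories is due to [14]. Safe sets also contain equilibria, so we give a direct proof that covers both cases and the measure statement.

## IV. Practical Safety

We now state the main result. Its constants do not depend on the safe set.

**Theorem 3.** *Suppose $(K,U)$ satisfies* (G) *and let $\delta>0$. There are positive constants $b,c,M,\lambda,r_0,h_0$ such that every compact controlled invariant set $\mathcal C\subseteq K$ has an $M$-Lipschitz function $V:\mathbb R^n\to[0,\infty)$ with the following properties.*

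*First, $d_{\mathcal C}\le V$ everywhere, and $V\le b\,d_{\mathcal C}$ wherever $d_{\mathcal C}\le r_0$.*

*Second, let $h\le h_0$, let $F_h$ have error $\rho$ on $(K\oplus\overline B_1)\times U_\delta$, and let $|\omega|\le\varepsilon$. Suppose $\gamma:=c(h+\rho+\varepsilon)\le r_0/2$, and set $s_h=\gamma-V$. Then:*

1. *At every $x$ with $V(x)\le r_0$, some $u\in U_\delta$ satisfies*
$$s_h(F_h(x,u))-s_h(x)\ge-h\lambda s_h(x). \tag{4}$$
2. *If any such input is held for one period, the next state $x^+$ of (1) satisfies*
$$V(x^+)-2\gamma\le(1-\lambda h)(V(x)-2\gamma). \tag{5}$$
3. *Under such inputs, $\{V\le r_0\}$ and $\mathcal C_h=\{V\le2\gamma\}$ are invariant at sample times, and $\mathcal C\subseteq\mathcal C_h\subseteq\mathcal C\oplus\overline B_{2\gamma}$. Solutions starting in $\mathcal C_h$ satisfy $d_{\mathcal C}(x(t))\le3\gamma$ for every real $t\ge0$.*

*The same conclusions hold, with $V$ depending on time, if $\mathcal C$ is replaced by the moving point $\{\bar x(t)\}$ of any motion in $K$.*

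The function $V$ is a finite horizon value function. Step 2 below adapts an argument from model predictive control without terminal constraints [15], [16].

*Proof.* Multiply $f$ and $g$ by a compactly supported smooth function equal to one on $K\oplus\overline B_2$. This preserves (G). Let $L\ge1$ bound $|f+gu|$ and its Lipschitz constant in $x$, for all $u\in U_\delta$, and set $h_0=1/(L+1)$. If $|\omega|\le1$, a solution starting in $K\oplus\overline B_1$ stays in $K\oplus\overline B_2$ for one period. The cutoff therefore affects none of the sampled solutions below.

Let $d(t,x)$ denote $d_{\mathcal C}(x)$, or $|x-\bar x(t)|$ in the moving case. It has three properties:

- **(D1)** It is $1$-Lipschitz in $x$ and $L$-Lipschitz in $t$.
- **(D2)** From any $(t,x)$, some input in $U$ makes its value after time $s$ at most $e^{Ls}d(t,x)$, for all $s\ge0$.
- **(D3)** If $d(t,x)\le r$, some input in $U_\delta$ makes its value after time $s$ at most $\Lambda e^{-\beta s}d(t,x)$, for all $s\ge0$.

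For the last two, take a motion in $\mathcal C$ from a point nearest to $x$, or the shifted motion $\bar x(t+\cdot)$. Copying its input gives (D2), and Theorem 1 gives (D3).

**Step 1: The barrier.** Set
$$b=\Lambda(2+1/\beta),\qquad \lambda=\frac1{2b},\qquad r_0=\frac rb,$$
and choose $T\ge1$ with $(4L+3)\,b\,e^{-T/b}\le1/2$. For a measurable input $u:[0,T]\to U_\delta$, let $\xi$ be the undisturbed solution from $x$ and let $\ell(s)=d(t+s,\xi(s))$. Define
$$V(t,x)=\min_u\Big\{\max_{[0,T]}\ell+\int_0^T\ell(s)\,ds+\ell(T)\Big\}. \tag{6}$$
The minimum exists by compactness, and it is independent of $t$ for a fixed set $\mathcal C$. By Grönwall's inequality, $V$ is Lipschitz in $x$ with constant $M=(T+2)e^{LT}$. The first term gives $V\ge d$, and (D3) gives $V\le bd$ wherever $d\le r$.

**Step 2: The terminal distance is small.** Suppose $V(t,x)\le r_0$ and fix an optimal input. Then $\ell\le r$ on $[0,T]$. Let
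$$Q(s)=\int_s^T\ell+\ell(T).$$
Switching at time $s$ to the input from (D3) raises the maximum in (6) by at most $\Lambda\ell(s)$. It replaces $Q(s)$ by at most $\Lambda(1+1/\beta)\ell(s)$. Optimality therefore gives $Q(s)\le b\ell(s)=-bQ'(s)$, and hence
$$\ell(T)=Q(T)\le e^{-T/b}Q(0)\le b\,e^{-T/b}\ell(0). \tag{7}$$

**Step 3: Decrease over one period.** Extend the optimal input to $[T,T+h]$ using (D2). Since $Lh\le1$, on this interval
$$\ell\le(1+2Lh)\ell(T)\le3\ell(T).$$
Use the input on $[h,T+h]$ as a candidate for $V(t+h,\xi(h))$. The maximum and the terminal term each rise by at most $2Lh\ell(T)$. The integral gains at most $3h\ell(T)$, and by (D1) it loses at least $h\ell(0)-Lh^2$. With (7) and the choice of $T$, we obtain
$$V(t+h,\xi(h))\le V(t,x)-\tfrac h2\ell(0)+Lh^2\le(1-\lambda h)V(t,x)+Lh^2.$$

Let $\hat u\in U_\delta$ be the average of the optimal input over $[0,h]$. The plant is affine in $u$, so $|\xi(h)-E_h(x,\hat u)|\le L^2h^2/2$. Thus
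$$V(t+h,E_h(x,\hat u))\le(1-\lambda h)V(t,x)+c_1h^2,\qquad c_1=L+ML^2/2. \tag{8}$$

**Step 4: Model error and disturbance.** Set $c=(c_1+ML^2+3M)/\lambda$. Then $c\ge2L+1$, and $\varepsilon\le1$. Inequality (4) is equivalent to
$$V(t+h,F_h(x,u))\le(1-\lambda h)V(t,x)+\lambda h\gamma. \tag{9}$$
We have $|F_h-E_h|\le h\rho+L^2h^2/2$, so (8) shows that $\hat u$ satisfies (9). This proves claim 1.

For any held input, $|x^+-F_h(x,u)|\le h(\rho+3\varepsilon)$. Since $M(\rho+3\varepsilon)\le\lambda\gamma$, inequality (9) implies (5). This proves claim 2.

Both invariance statements follow from (5) and $2\gamma\le r_0$. The inclusions follow from the bounds on $V$. Between samples, $d$ rises by at most $(2L+1)h\le\gamma$. This proves claim 3. $\square$

Combining Theorems 2 and 3 answers the opening question for generic plants:

**Corollary 1.** *Let $m\ge2$ and $(f,g)\in\mathcal G$. For every $U$ and $\delta>0$, every compact controlled invariant set is practically safe with inputs in $U_\delta$. The controller may be designed on any Runge–Kutta model, and solutions starting in the set stay within $O(h)$ of it for all time.*

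Because the constants are uniform, a margin of order $h$ gives exact constraint satisfaction:

**Corollary 2.** *Suppose $(K,U)$ satisfies* (G) *and let $\delta>0$. There is $c_2$ such that the following holds for all small $h$ and every closed $S\subseteq K$. Let $\mathcal C$ be the set of initial states of motions with $\{\bar x(t)\}\oplus\overline B_{c_2h}\subseteq S$ for all $t\ge0$. Then a sampled feedback with values in $U_\delta$ keeps every solution starting in $\mathcal C$ inside $S$ for all real $t\ge0$.*

Indeed, $\mathcal C$ is compact and, if nonempty, controlled invariant. Apply Theorem 3 to the Euler model, with $c_2=3c(1+L^2/2)$.

*Remark 3.* Inequality (4) is the SD-CBF condition of [1]. Our definition differs in that $\{s_h\ge0\}$ is slightly larger than $\mathcal C$, and this cannot be avoided. For $\dot q=v$, $\dot v=u$, the curve $v^2/2+|q|=1/2$ is invariant under $u=-\operatorname{sign}q$. From its points with $q>0$ and $0<v<2h$, every Euler step gives $q>1/2$.

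The same curve shows that the order $h$ in Corollary 1 cannot be improved under (G). Start on it at $q=-h/2$ with $v>0$, and hold any input in $U_\delta$. On $[0,h]$, the function $v^2/2+|q|$ equals $|t-h/2|$ plus an affine function of $t$, up to $O(h^2)$. It therefore differs from $1/2$ by at least $h/4-O(h^2)$ somewhere in the period.

## V. Necessity & Single-Input Plants

Condition (G) is not necessary for the practical safety of an individual set. It is the exact condition for tracking all motions with linear error, and its failure costs at least a square root:

**Theorem 4.** *Let $K$ be compact and suppose $g$ has rank $m$ on $K$. The following are equivalent:*

1. *$(K,U)$ satisfies* (G).
2. *For each $\delta>0$ there is $C$ such that, for all small $h$ and $\varepsilon$, every motion $\bar x$ in $K$ has a time-varying sampled feedback in $U_\delta$ that ensures $\sup_{t\ge0}|x(t)-\bar x(t)|\le C(h+\varepsilon)$ whenever $x(0)=\bar x(0)$ and $|\omega|\le\varepsilon$.*

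*If* (G) *fails, some motion $\bar x$ in $K$ has the following property. For each bounded input set there is $c'>0$ such that, for each $\varepsilon\in(0,1]$, one disturbance with $|\omega|\le\varepsilon$ forces $\sup_t|x(t)-\bar x(t)|\ge c'\sqrt\varepsilon$ for every solution from $\bar x(0)$ with measurable input in that set.*

With one input, sampling can destroy safety even when the model is exact, and small changes to the plant do not restore it:

**Theorem 5.** *For each $n\ge2$ there is a nonempty open subset of $\mathcal P_{n,1}$ in which every plant has a compact set $\mathcal C$ that is controlled invariant for some $U$ but is not practically safe. Specifically, there is $R>0$ such that, for every sufficiently small $h$, some $x_0\in\mathcal C$ leaves $\mathcal C\oplus\overline B_R$ at a sample time under every sequence of held inputs, however large.*

Thus, for $n\ge2$, the implication from compact controlled invariance to practical safety holds on a dense subset of $\mathcal P_{n,m}$ if and only if $m\ge2$.

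The basic example is $\dot y=u$, $\dot z=z+y^2$. Bringing $y$ from a small value $s$ to zero at unit speed adds about $s^3/3$ to $z$. Any held input adds at least a multiple of $hs^2$. For $s\ll h$ this makes $z$ positive, after which it diverges.

## VI. Control Synthesis

Theorem 3 permits any input satisfying (4), so (4) can be used to filter a nominal controller $k_d$. This constraint need not be convex. Proximal aiming [7] replaces it by one affine inequality, at the price of a larger safety margin.

For a fixed set $\mathcal C$ and $\sigma=\sqrt h$, define
$$V_\sigma(x)=\min_y\Big\{V(y)+\frac{|x-y|^2}{2\sigma}\Big\},\qquad \zeta(x)=\frac{x-y(x)}\sigma,$$
where $y(x)$ is any minimizer.

**Theorem 6.** *Under the hypotheses of Theorem 3, with $\omega=0$, there are $c_3,c_4>0$ such that for all small $h$ the convex program*
$$k_h(x)=\operatorname*{argmin}_{u\in U_\delta}|u-k_d(x)|^2\quad\text{s.t.}\quad\zeta(x)^\top(f(x)+g(x)u)\le-\lambda V_\sigma(x)+c_3\sqrt h \tag{10}$$
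*is feasible on $\{V_\sigma\le c_4\sqrt h\}$ and keeps that set invariant at sample times. The set contains $\mathcal C$ and lies within distance $(c_4+M^2/2)\sqrt h$ of it.*

## VII. Conclusion

For generic plants with at least two inputs, every compact controlled invariant set has an SD-CBF on a slightly enlarged set and is practically safe, given any positive input margin. With one input and at least two states, this fails on an open set of plants. Our constants come from compactness arguments, and evaluating the barrier is in general a nonconvex problem. Structured plants, such as underactuated mechanical systems, need not be generic, so (G) must be checked for them directly.

## Appendix

### A. Proof of Theorem 1

Apply the cutoff from the proof of Theorem 3, with the same $L$. This is harmless once $r$ is small enough that $\Lambda r\le1$. All constants below are uniform over motions in $K$.

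Steps 1 and 2 use the duality between stabilization and weak observability; compare [17]. Steps 3 and 4 use oscillating inputs, as in [18] and in the proof of the Goh condition in [12].

**Step 1: A dual inequality.** There is $T_1$ such that any Goh covector on $[0,T_1]$, along a motion in $K$, reaches norm $2|p(0)|$ in that interval. Otherwise there would be Goh covectors with $|p(0)|=1$ and $|p|<2$ on arbitrarily long intervals. The system for $(\bar x,p)$ is control-affine, so compactness would give a bounded Goh covector on $[0,\infty)$.

Time shifts of motions are motions. For a Goh covector on $[0,T]$, we can therefore repeat this doubling until less than $T_1$ time remains. This gives
$$|p(T)|\ge e^{-LT_1}2^{T/T_1-1}|p(0)|.$$
Fix $T$ so that the factor is at least $8$.

There is then $\Gamma>0$ such that every solution of $\dot p=-A^\top p$, along every motion in $K$, satisfies
$$|p(0)|\le\tfrac14|p(T)|+\Gamma\int_0^T|G(\bar x)^\top p|\,dt. \tag{11}$$
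If not, take violations with $|p(0)|=1$ and $\Gamma\to\infty$. A limit is a Goh covector on $[0,T]$ with $|p(T)|\le4$, a contradiction.

**Step 2: An extended linear system.** Let $e=x_0-\bar x(0)$, which we may assume is nonzero. Consider
$$\dot\eta=A\eta+G(\bar x)v,\qquad\eta(0)=e,\qquad|v(t)|\le\Gamma|e|. \tag{12}$$
Its reachable set at time $T$ is compact and convex. If this set missed $\overline B_{|e|/4}$, separation would give an adjoint solution with
$$p(0)^\top e-\Gamma|e|\int_0^T|G^\top p|\,dt>\tfrac14|e|\,|p(T)|,$$
contrary to (11). We may thus fix $v$ with $|\eta(T)|\le|e|/4$. Also, $\eta=O(|e|)$ on $[0,T]$.

**Step 3: The input.** Let $\kappa\ge1$ be a constant, chosen below. For small $|e|$, divide $[0,T]$ into equal cells of length $\tau\in[\kappa|e|,2\kappa|e|]$. Translate one cell to $[0,\tau]$. Write the average of $v$ on it as $\bar v=(a_i,a_{ij})$, indexed like the columns of $G$.

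We construct a smooth $w:[0,\tau]\to\mathbb R^m$ with
$$w(0)=w(\tau)=0,\qquad\int_0^\tau w\,\bar u_k\,dt=0\quad(0\le k\le m),\qquad\int_0^\tau w_i\dot w_j\,dt=\tau a_{ij}\quad(i<j). \tag{13}$$

Assign to each pair $i<j$ a fixed set of $m+2$ positive integers, with these sets disjoint. Using the frequencies of one pair, let
$$\vartheta(t)=\sum_l\alpha_l e^{2\pi\mathrm i lt/\tau}.$$
The conditions $\vartheta(0)=0$ and $\int\vartheta\,\bar u_k=0$ for $1\le k\le m$ are $m+1$ homogeneous complex linear equations, so they have a nonzero solution. The condition $\int\vartheta=0$ is automatic. Moreover,
$$\int_0^\tau\operatorname{Re}\vartheta\,\operatorname{Im}\dot\vartheta\,dt=\pi\sum_l l|\alpha_l|^2.$$
Scale $\vartheta$ so that this equals $\tau|a_{ij}|$, and conjugate it if $a_{ij}<0$. Place its real and imaginary parts in coordinates $i$ and $j$, and sum over pairs. Distinct frequencies are orthogonal, so (13) holds.

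The coefficients satisfy $|\alpha_l|\le\sqrt{\tau\Gamma|e|}$. Hence $|\dot w|\le C_m\sqrt{\Gamma/\kappa}$, where $C_m$ depends only on $m$. Fix $\kappa$ so that this is at most $\delta/2$. When $\Gamma|e|\le\delta/2$, the input with components
$$u_i=\bar u_i+a_i+\dot w_i$$
lies in $U_\delta$.

**Step 4: The error.** Let $X_i(t)=\int_0^tu_i$ and $\bar X_i(t)=\int_0^t\bar u_i$. The solution from a point $x$ reaches, at time $\tau$, the point
$$x+\sum_{i=0}^mX_i(\tau)g_i(x)+\sum_{i,j=0}^m(Dg_j\,g_i)(x)\int_0^\tau X_iu_j\,dt+O(\tau^3). \tag{14}$$
Set $a_0=w_0=0$. Integration by parts and (13) give $\int\bar X_i\dot w_j=0$. Since $a_i=O(\tau)$, we obtain
$$X_i(\tau)=\bar X_i(\tau)+\tau a_i,\qquad\int_0^\tau X_iu_j=\int_0^\tau\bar X_i\bar u_j+\int_0^\tau w_i\dot w_j+O(\tau^3).$$
The last integral is antisymmetric in $i,j$.

Apply (14) from $\bar x(0)+\eta(0)$ with input $u$, and from $\bar x(0)$ with input $\bar u$. As $\eta=O(\tau)$, the difference of the endpoints is
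$$\eta(0)+\sum_{i=0}^m\bar X_i(\tau)Dg_i(\bar x(0))\eta(0)+\tau G(\bar x(0))\bar v+O(\tau^3).$$
By (12), this equals $\eta(\tau)+O(\tau^3)$.

Concatenate these inputs, and let $\Delta_k=|x-\bar x-\eta|$ at the $k$th cell boundary. Then $\Delta_0=0$ and $\Delta_{k+1}\le e^{L\tau}\Delta_k+O(\tau^3)$, so $\Delta_k=O(\tau^2)$. Within a cell, $x-\bar x$ changes by at most $2L\tau$. Consequently, for $|e|\le r$ with $r$ small,
$$\max_{[0,T]}|x-\bar x|\le C|e|,\qquad|x(T)-\bar x(T)|\le\tfrac14|e|+O(|e|^2)\le\tfrac12|e|.$$
Repeating on successive intervals gives (3), with $\Lambda=2C$ and $\beta=(\log2)/T$. $\square$

### B. Proof of Theorem 2

Write $H_X=p^\top X(x)$. Along the state and adjoint equations,
$$\tfrac{d}{dt}H_X=\sum_{i=0}^mu_iH_{[g_i,X]}. \tag{15}$$
Taking $X=g_j$ shows that a Goh covector also annihilates $[f,g_j]$.

Let $\mathcal J$ be the vector space of Taylor polynomials of degree at most $2n$ of $(g_0,\dots,g_m)$, with the base point translated to $0$. We call its elements jets. We define three semialgebraic subsets of $\mathcal J$, each of codimension at least $n+1$. We use the standard facts that projections and closures of semialgebraic sets are semialgebraic of no larger dimension, and that such sets are finite unions of smooth manifolds [19].

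**Case 1: Low rank.** Let $\Sigma_1$ consist of the jets for which $g_0(0),\dots,g_m(0)$ have rank $r\le m-1$ and some unit vector $p$ annihilates every $[g_i,g_j](0)$, $0\le i,j\le m$.

Set $q=m+1-r\ge2$. The rank condition has codimension $(n-r)q$. Fix the values $g_i(0)$ and $p$. After a constant invertible recombination of the fields, $r$ of them are independent at $0$ and $q$ vanish there. For $X$ of the first kind and $Y$ of the second,
$$p^\top[X,Y](0)=p^\top DY(0)X(0).$$
This gives $rq$ independent linear conditions on first derivatives. Eliminating $p$ leaves codimension at least $nq-(n-1)\ge n+1$.

**Case 2: Equilibria.** Let $\Sigma_2$ consist of the jets with $g_1(0)\ne0$ for which some $u\in\mathbb R^m$ satisfies $f(0)+g(0)u=0$ and makes the pair
$$A=\sum_{i=0}^mu_iDg_i(0),\qquad N=\big(g(0),\,[g_1,g_2](0)\big)$$
uncontrollable.

For fixed $u$, the map from jets to $(f(0)+g(0)u,A,N)$ is a submersion. Indeed, $g(0)$ is free, $Dg_2(0)$ adjusts the bracket, and $f(0),Df(0)$ adjust the first two entries.

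An uncontrollable pair has an $A$-invariant subspace, of some dimension $j<n$, containing the $m+1$ columns of $N$. The subspace has $j(n-j)$ parameters and imposes $(j+m+1)(n-j)$ independent conditions. Such pairs therefore have codimension at least $m+1$. Eliminating $u$ leaves codimension at least $n+(m+1)-m=n+1$.

**Case 3: Moving solutions.** Let $\Sigma_3$ consist of the jets for which there are a unit vector $p_0$, a polynomial input $u$ of degree less than $2n$, and distinct $i,j\in\{1,\dots,m\}$ such that:

- the vectors $f(0)+g(0)u(0)$ and $g_i(0)$ are independent;
- along the state and adjoint solution from $(0,p_0)$, the functions $H_{g_1},\dots,H_{g_m},H_{[g_i,g_j]}$ are $O(t^{2n})$.

The second condition sets $2n(m+1)$ Taylor coefficients to zero. By (15), these coefficients, for any smooth plant and input, are polynomials in the jet, $p_0$, and the first $2n$ Taylor coefficients of $u$. We claim that their differential with respect to the jet is onto wherever the first condition holds.

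Choose smooth functions $\theta,\chi$ near $0$ with
$$\theta(x(t))=t,\qquad\chi(x(t))=0,\qquad D\chi(0)g_i(0)\ne0.$$
Perturb each $g_l$, $l\ge1$, in a direction $Y_l$, and perturb $f$ in the direction $-\sum_lu_l(\theta)Y_l$. The curve $x(t)$ is unchanged. With $\eta_l(t)=p(t)^\top Y_l(x(t))$, the variation $\pi$ of the covector satisfies
$$\dot\pi=-A^\top\pi+\sum_l\dot u_l\,\eta_l\,\nabla\theta,\qquad\pi(0)=0.$$
The variation of $H_{g_l}$ is $\eta_l+\pi^\top g_l$.

Taking $Y_l=\varphi_l(\theta)p_0$ makes the functions $\eta_l$ arbitrary near $t=0$. Each Taylor coefficient of $\pi$ involves only coefficients of $\eta$ of lower order. The coefficients of the $H_{g_l}$ can therefore be varied arbitrarily.

Next take $Y_j=\chi\,\varphi(\theta)p_0$ and all other $Y_l=0$. This leaves $p$ and every $H_{g_l}$ unchanged. It varies $H_{[g_i,g_j]}$ by $\varphi(t)(p^\top p_0)D\chi\,g_i$, which is arbitrary near $t=0$. The claim follows. Eliminating $p_0$ and $u$ leaves codimension at least
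$$2n(m+1)-(n-1)-2nm=n+1.$$

**The generic set.** Let $\Sigma$ be the closure of $\Sigma_1\cup\Sigma_2\cup\Sigma_3$. Let $\mathcal G$ consist of the plants whose jet avoids $\Sigma$ at every $x\in\mathbb R^n$. This set is open because $\Sigma$ is closed. Thom's theorem [20] states that the smooth maps whose jet extension is transverse to a given submanifold form a residual set, and residual sets are dense. In codimension greater than $n$, transversality means avoidance. Applying this to the finitely many manifolds composing $\Sigma$ shows that $\mathcal G$ is dense.

For a fixed plant, a polynomial perturbation of degree at most $2n$ is determined smoothly by a point $x$ and the resulting jet at $x$. The bad perturbations thus form a smooth image of $\mathbb R^n\times\Sigma$. This set has dimension less than $\dim\mathcal J$, so its image has measure zero.

**Excluding Goh covectors.** Suppose a plant in $\mathcal G$ has a Goh covector on an interval. Since $\Sigma_1$ is avoided, $(f,g)$ has rank at least $m$ along the solution.

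If $x$ is constant on a subinterval, then $f$ lies in the range of $g$ there. Thus $g$ has rank $m$, and $u$ is constant almost everywhere on that subinterval. Equation (2) then places the jet in $\Sigma_2$. Hence $x$ is constant on no subinterval.

It remains to replace the measurable input by a smooth one. The reduction is similar in spirit to [21]. Write the equations for $z=(x,p)$ as $\dot z=Z_0(z)+\sum_{l\ge1}u_lZ_l(z)$. Among the embedded smooth submanifolds of $\mathbb R^{2n}$ containing $z(I)$ for some open subinterval $I$, choose one, $S$, of least dimension.

If a smooth function on an open part of $S$ vanishes on an open subarc of $z|_I$, then so does its differential. Otherwise its zero set would locally be a smaller manifold containing a subarc. By induction in local coordinates, the function vanishes to infinite order along the subarc.

Shrinking $I$, write $S=\{\psi=0\}$ locally, with $\psi$ a submersion. If $S$ is open, $\psi$ has no components. Tangency to $S$ gives
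$$a(z)+E(z)u=0\quad\text{for almost every }t,\qquad a=D\psi\,Z_0,\quad E=D\psi\,(Z_1,\dots,Z_m). \tag{16}$$
Let $r$ be the largest rank of $E(z(t))$ on $I$. Shrink $I$ so that a fixed $r\times r$ minor is nonzero throughout. Choose $t_0\in I$ at which (16) holds and $f+gu\ne0$.

Define a smooth function $u^*(z)$ near $z(t_0)$ by solving the $r$ selected rows of (16) for the $r$ selected inputs, with the other inputs fixed at their values at $t_0$. Then $u^*(z(t_0))=u(t_0)$. At almost every point of the arc, (16) is consistent and has rank $r$, so the selected rows imply the others. By continuity, $a+Eu^*$ vanishes on the arc near $t_0$. Its restriction to $S$ therefore vanishes to infinite order at $z(t_0)$. The same is true of $G^\top p$.

Let $z^*(t)$ be the solution from $z(t_0)$ under the smooth feedback $u^*$. Along it, for every integer $k$,
$$|\dot\psi|+|G^\top p|\le C_k(|\psi|+|t|^k)$$
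near $t=0$. Grönwall's inequality shows that $\psi$, and hence $G^\top p$, vanishes to infinite order at $t=0$.

The initial state velocity is nonzero and $(f,g)$ has rank at least two, so some $g_i$ is independent of that velocity. Choose $j\ne i$, normalize $p$, and truncate the Taylor series of $u^*(z^*(t))$. This places the jet at $x(t_0)$ in $\Sigma_3$, a contradiction. $\square$

### C. Proof of Theorem 4

Statement 1 implies statement 2 by the moving point case of Theorem 3, using the Euler model. The lower bound contradicts statement 2 when $h=\varepsilon\to0$, so it suffices to prove that bound.

Let $p$ be a bounded Goh covector along a motion $(\bar x,\bar u)$. Evaluate $g$ and its derivatives at $\bar x(t)$. Let $N$ have columns $Dg_i^\top p$, and let $g^\dagger=(g^\top g)^{-1}g^\top$. The bracket conditions in (2) say that $g^\top N$ is symmetric. Therefore
$$P=-Ng^\dagger-(Ng^\dagger)^\top+(g^\dagger)^\top g^\top Ng^\dagger$$
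is symmetric and satisfies $Pg=-N$. It is linear in $p$, with coefficients that are $C^1$ in $\bar x$. Thus $|P|+|\dot P|\le C|p|$ almost everywhere.

Take $\omega=\varepsilon p/|p|$ and any input in the given bounded set. Let $e=x-\bar x$ and $R=\sup_t|e|$. We may assume $R\le1$, in which case the solution exists for all time. We have
$$\dot e=Ae+\sum_{i=1}^m(u_i-\bar u_i)(g_i+Dg_i\,e)+\omega+O(|e|^2).$$

Set $\phi=p^\top e+\frac12e^\top Pe$. In $\dot\phi$, the terms $p^\top Ae$ cancel by the adjoint equation. The input terms of order zero and one in $e$ cancel because $g^\top p=0$ and $Pg=-N$. Hence
$$\dot\phi\ge|p|\big(\varepsilon-CR^2-C\varepsilon R\big).$$
Since $\phi(0)=0$ and $|\phi|\le C|p|$,
$$\big(\varepsilon-CR^2-C\varepsilon R\big)\int_0^t|p|\le C|p(t)|.$$

The ratio $|p(t)|/\int_0^t|p|$ has lower limit zero as $t\to\infty$. If the integral diverges, this follows from boundedness of $p$. If it converges, then $\liminf|p|=0$. We conclude that $\varepsilon\le CR^2+C\varepsilon R$, which gives $R\ge c'\sqrt\varepsilon$ for $\varepsilon\le1$. $\square$

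### D. Proof of Theorem 5

Write $x=(y,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. Start from
$$\dot y=u,\qquad\dot z=z+y^2+|w|^2,\qquad\dot w=-w,$$
with the drift multiplied by a compactly supported smooth function equal to one on $\overline B_3$. Consider all smooth plants sufficiently close to this one in the uniform $C^3$ norm on $\mathbb R^n$. They form an open set.

**Step 1: Coordinates.** Use the flow of $g$ from the hyperplane $y=0$ to straighten $g$. On $\overline B_2$ this change of coordinates is $C^3$-close to the identity. With $\zeta=(z,w)$, the plant becomes
$$\dot y=a(y,\zeta)+u,\qquad\dot\zeta=\Phi(y,\zeta),$$
with drift $C^2$-close to the original one.

For $p=(1,q)$ with $q\in\mathbb R^{n-2}$, consider the equations
$$\Phi=0,\qquad p^\top\Phi_y=0,\qquad\Phi_\zeta^\top p=\nu p.$$
For the original plant, $(y,\zeta,q,\nu)=(0,0,0,1)$ is a nondegenerate solution. Indeed, the linearized equations successively force the variations of $\zeta$, $y$, $\nu$ and $q$ to vanish. Each nearby plant therefore has a nearby solution. Translate its state to the origin, and shift the input so that $a(0)=0$.

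Let $W=p^\top\zeta$. The function $p^\top\Phi$ has linear part $\nu W$, and its Hessian is uniformly close to that of $y^2+|w|^2$. On the unit ball,
$$\big|\dot W-\nu W-y^2-|w|^2\big|\le\epsilon_1|x|^2, \tag{17}$$
where $\epsilon_1$ is as small as we wish. Using $z^2\le2W^2+2|q|^2|w|^2$, we obtain, for every input,
$$\dot W\ge\mu(t)W+\tfrac12y^2,\qquad\mu=\nu-2\epsilon_1W\in[\tfrac12,2]. \tag{18}$$

**Step 2: The set.** Let $\xi(s)$ be the state that reaches the origin in time $s$ under $u=-1$. For a small $s_0>0$, set $\mathcal C=\{\xi(s):0\le s\le s_0\}$. This set is compact, and it is kept invariant by the input $-1$ followed by $0$. Taylor expansion and (17) give
$$\xi(s)=(s,0)+O(s^2),\qquad W(\xi(s))=O(s^3).$$

**Step 3: Large inputs do not help.** Suppose all samples of a solution lie in $\mathcal C\oplus\overline B_R$. For this step, use the original coordinates and input. The samples lie in a ball $\overline B_{R'}$, where $R'$ is small if $R$, $s_0$ and the perturbation are small.

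The first component of $g$ is at least $1/2$ everywhere, and $|g|\le2$. With $F=\sup|f|$, the change in $y$ over one period gives $h|u|\le4R'+2Fh$. The whole solution therefore lies in the ball of radius $9R'+5Fh$. For small $R'$ and $h$, it stays in the region where (18) holds.

**Step 4: Escape.** Return to the new coordinates and start at $\xi(s)$ with $s=h^2$. Let $Y=\max_{[0,h]}|y|$, so that $Y\ge s/2$ for small $h$. Since $\Phi(0)=0$ and $\zeta(0)=O(s^2)$, Grönwall's inequality gives $|\zeta|\le CY$ on $[0,h]$. Hence $|a|\le C'Y$ there.

The input is constant, so $h|u|\le2Y+C'hY$. For small $h$ this gives $|\dot y|\le3Y/h$. Thus $|y|\ge Y/2$ on an interval of length $h/6$, and
$$\int_0^hy^2\,dt\ge\frac{hs^2}{96}.$$
By (18), $W(h)\ge-Cs^3+hs^2/192$, which is positive for small $h$. Applying (18) again gives $W(t)\ge e^{(t-h)/2}W(h)$ for all $t\ge h$. This contradicts Step 3. $\square$

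### E. Proof of Theorem 6

Write $y=y(x)$ and $\zeta=\zeta(x)$. The Lipschitz bound on $V$ gives
$$|x-y|\le2M\sigma,\qquad V(x)-\tfrac12M^2\sigma\le V_\sigma(x)\le V(x),\qquad V(y)\le V_\sigma(x)\le V(y)+2M^2\sigma.$$
These imply the stated inclusions. They also give $V(y)\le r_0$ on the stated set when $h$ is small.

Let $\hat u$ be the input from (8) at $y$, and let $y^+=E_h(y,\hat u)$. Minimality of $y$ gives
$$V(y^+)-V(y)\ge\zeta^\top(y^+-y)-\frac{L^2h^2}{2\sigma}.$$
Together with (8), this yields
$$\zeta^\top(f(y)+g(y)\hat u)\le-\lambda V(y)+c_1h+\frac{L^2h}{2\sigma}.$$
Moving from $y$ to $x$ changes the left side by at most $4LM^2\sigma$. Thus (10) is feasible with $c_3=c_1+L^2/2+(4L+2\lambda)M^2$.

For any feasible input, use $y$ as a candidate in the definition of $V_\sigma(x^+)$. This gives
$$V_\sigma(x^+)\le V_\sigma(x)+\zeta^\top(x^+-x)+\frac{L^2h^2}{2\sigma}\le(1-\lambda h)V_\sigma(x)+(c_3+ML^2+L^2/2)h^{3/2}.$$
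Invariance follows with $c_4=(c_3+ML^2+L^2/2)/\lambda$. $\square$
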